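\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[authoryear, comma]{natbib}
\usepackage{fullpage}
\usepackage{enumitem}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\title{Mixed equilibria and the efficiency ordering of $k$-price auctions under complete information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize all mixed-strategy Nash equilibrium payoffs of the $k$-price auction, for $3\le k\le n$. The $n$ agents are risk neutral and have commonly known valuations $v_1>\dots>v_n>0$, bids are uncapped, and ties go to the higher valuation. Goel and Zeidel (2025) showed that worst-case welfare over pure equilibria strictly increases in $k$. Over mixed equilibria, the infimum of welfare is $v_n$ and the infimum of revenue is zero for every such $k$. If weakly dominated bids are excluded, their ordering is reversed: the third-price auction is efficient, and the infimum of welfare is $v_{k-1}$ for $4\le k\le n$.
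\end{abstract}

\section{Introduction}

We consider the sale of one object by a $k$-price auction, in which the highest bid wins and the $k$th highest bid sets the price. There are $n$ risk-neutral agents with commonly known valuations $v_1>\dots>v_n>0$. Any non-negative bid is allowed, and ties go to the higher valuation. For every $k\in\{3,\dots,n\}$, we determine exactly which vectors of expected utilities and expected revenue arise in a mixed-strategy Nash equilibrium.

Every agent $i<n$ can win with probability one, at any expected price in $(0,v_i]$. Agent $n$ can do so precisely when the price satisfies an explicit inequality, and can always win with probability arbitrarily close to one. Worst-case welfare, defined as an infimum, is therefore $v_n$ for all $k\in\{3,\dots,n\}$. These auctions can be ranked again once weakly dominated bids are excluded. Worst-case welfare is then $v_1$ for $k=3$ and $v_{k-1}$ for $k\in\{4,\dots,n\}$, so it strictly \emph{decreases} in $k$.

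The closest work is \citet{GZ}, whose model we use. They show that agent $i$ wins at price $p$ in some pure equilibrium if and only if $i\le n-k+2$ and $v_{n-k+3}\le p\le v_i$. Worst-case welfare over pure equilibria is thus $v_{n-k+2}$, which strictly \emph{increases} in $k$. With discrete bids, \citet{T} shows that agent $1$ wins in every pure equilibrium in undominated strategies. The idea that randomization can overturn this conclusion is due to \citet{MS}, who construct, for $k\ge4$, a mixed equilibrium in which agent $2$ wins. These two papers break ties uniformly at random. We go beyond that construction by finding all equilibrium payoffs, and the exact worst-case welfare in undominated strategies. Our exact results use the tie-breaking rule of Goel and Zeidel, and we give weaker bounds for uniform tie-breaking.\footnote{In the first-price auction, even correlated equilibria are efficient \citep{FLN}. In the second-price auction, pure equilibria already attain welfare $v_n$ and revenue zero \citep{GZ}. This is why we focus on $3\le k\le n$. For $k$-price auctions with incomplete information, see \citet{KL} and \citet{MT}.}

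\section{Model}

The agents are $N=\{1,\dots,n\}$, and their valuations $v_1>\dots>v_n>0$ are common knowledge. Throughout, $3\le k\le n$. Each agent $i$ submits a bid $b_i\in\mathbb{R}_+$. Among the highest bidders, the one with the smallest index wins and pays the $k$th highest bid $b_{(k)}$. A winner $i$ obtains $v_i-b_{(k)}$, losers obtain zero, and agents maximize expected utility.

An \emph{equilibrium} is a Nash equilibrium in which bids are drawn independently from arbitrary Borel distributions. We write $q_i$ for the probability that $i$ wins, $U_i$ for its expected utility, and $R=\E b_{(k)}$ for revenue. Welfare is
$$W=\sum_{i}q_iv_i=R+\sum_iU_i.$$

Let $Y_i$ be the $(k-1)$th highest bid among the opponents of $i$. This is the price whenever $i$ wins. A bid of $x$ by agent $i$ wins on the event
$$A_i(x)=\{b_m<x\text{ for all }m<i,\quad b_m\le x\text{ for all }m>i\}$$
and yields $U_i(x)=\E[(v_i-Y_i)\ind_{A_i(x)}]$. When $\Prob(A_i(x))>0$, we let $c_i(x)=\E[Y_i\mid A_i(x)]$. Conditional on $A_i(x)$, the opposing bids are independent and each is stochastically non-decreasing in $x$. Hence $c_i$ is non-decreasing.

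In equilibrium, $U_i\ge U_i(0)\ge0$, so all expected payments are finite. Almost every bid of $i$ is \emph{optimal}, meaning that it yields $U_i$. Letting $x\to\infty$ in $U_i\ge U_i(x)$ gives
\begin{equation}\label{eq:high}
U_i\ge v_i-\E Y_i.
\end{equation}

\section{Results}

We begin with two restrictions that hold in every equilibrium. The first follows from a lowest-bid argument familiar from all-pay auctions \citep{BKV}.

\begin{lemma}\label{lem:one}
In every equilibrium, at most one agent has positive utility, and $R>0$.
\end{lemma}

\begin{proof}
Let $a_i$ be the lowest point of the support of $b_i$. If $U_i>0$, every optimal bid of $i$ wins with probability at least $U_i/v_i$. Taking optimal bids that converge to $a_i$ from above, we obtain
\begin{equation}\label{eq:low}
\Prob(b_m\le a_i)>0\quad\text{for all }m\ne i.
\end{equation}
If $U_i,U_j>0$ with $i<j$, then \eqref{eq:low} forces $a_i=a_j$, and $j$ has an atom there. That bid never wins, which contradicts $U_j>0$.

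If $R=0$, independence implies that at most $k-1$ agents bid a positive amount with positive probability. Take a set of $k-1\ge2$ agents containing them. Each member $i$ has $Y_i=0$ almost surely, so $U_i>0$ by \eqref{eq:high}. This contradicts the first claim.
\end{proof}

Our first proposition identifies who can win with certainty, and at what expected price. Let $h=n-k+1$ and $J=\{n-k+2,\dots,n-1\}$, and define
$$w_k(p)=\max\Big\{v_h,\ v_1-\sum_{j\in J}(v_j-p)\Big\}.$$

\begin{proposition}\label{prop:sure}
Let $k\in\{3,\dots,n\}$. Agent $i$ wins with probability one and pays $p$ in expectation in some equilibrium if and only if either $i<n$ and $0<p\le v_i$, or $i=n$, $0<p<v_n$, and
\begin{equation}\label{eq:star}
\Big(1-\frac{p}{w_k(p)}\Big)\prod_{j\in J}\Big(1-\frac{p}{v_j}\Big)\le 1-\frac{p}{v_n}.
\end{equation}
\end{proposition}

\begin{proof}
We start with necessity. Lemma \ref{lem:one} and $U_i\ge0$ give $0<p\le v_i$, so only $i=n$ remains.

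Put $r=k-1\ge2$ and $M=\max_{j<n}b_j$. Since $M<b_n$ almost surely and the two are independent, the essential supremum $t$ of $M$ is finite and $b_n\ge t$ almost surely. Also $t>0$, as $p>0$. The price $Y_n$ is the $r$th highest of $b_1,\dots,b_{n-1}$. For $j<n$, the variable $Y_j$ is the same order statistic after $b_j$ is raised to $t$. By \eqref{eq:high},
$$z_j:=\E Y_j\ge v_j>v_n\ge p\qquad(j<n).$$

\begin{enumerate}
\item \emph{Some agent $j<n$ has an atom at $t$.} For $0\le y<t$, the inequality $U_n\ge U_n(y)$ reads $\E[(v_n-Y_n)\ind_{M\ge y}]\ge0$. When $j$ is the only agent in $\{1,\dots,n-1\}$ bidding at least $y$, we have $Y_n=Y_j$. Hence
$$v_n\sum_{j<n}\Prob(b_j\ge y)\ \ge\ \E[Y_n\ind_{M\ge y}]\ \ge\ \sum_{j<n}\Prob(b_j\ge y)\,\E\big[Y_j\ind_{\{b_m<y\ \forall m\ne j,n\}}\big].$$
If there were no atom at $t$, the last expectation would tend to $z_j>v_n$ as $y\uparrow t$, for each $j$. This is impossible, because $\sum_{j<n}\Prob(b_j\ge y)>0$.

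Let $\delta_j=\Prob(b_j=t)$. Each $\delta_j$ is less than one, since otherwise $z_j=p$. Thus $P_0:=\prod_{j<n}(1-\delta_j)$ lies in $(0,1)$. Let $p_0=\E[Y_n\mid M<t]$, so that $0\le p_0\le p$. The inequality $U_n\ge U_n(t)$ reads
\begin{equation}\label{eq:under}
v_n-p\ge P_0(v_n-p_0).
\end{equation}

\item \emph{There is a set $B\subseteq\{1,\dots,n-1\}$ of $r$ agents such that}
\begin{equation}\label{eq:prod}
P_0\ge\prod_{j\in B}\frac{z_j-p}{z_j-p_0}.
\end{equation}
In this step, all agents are taken from $\{1,\dots,n-1\}$. Put $\lambda_j=-\log(1-\delta_j)$. Let $B$ consist of $r$ agents with the largest $\lambda_j$, and let $\Lambda=\sum_{j\notin B}\lambda_j$. The numbers $\kappa_j=(1-\delta_j)e^{-\Lambda/r}$ satisfy $\prod_{j\in B}\kappa_j=P_0$, so it suffices to show that $z_j-p\le\kappa_j(z_j-p_0)$.

Generate the bids as follows. Each agent $m$ has an exponential clock of rate $\lambda_m$, which rings at most once, and a draw $\beta_m$ from the law of $b_m$ given $b_m<t$, all independent. It bids $t$ if its clock rings by time $1$, and $\beta_m$ otherwise. The $r$th highest draw, denoted $Y^0$, has mean $p_0$, and $Y^0\le Y_n\le Y_j\le t$. We claim that, conditional on the draws $\beta$,
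\begin{equation}\label{eq:level}
\Prob(Y_n\le s<Y_j)\le\kappa_j\Prob(s<Y_j)\qquad\text{for all }s\in[Y^0,t).
\end{equation}
Integrating over $s$ and then over $\beta$ gives the required inequality.

To prove \eqref{eq:level}, let $T=\{m:\beta_m>s\}$, so that $g:=r-1-|T|\ge0$. If $j\in T$, the left side is zero. Otherwise, let $K$ count the clocks outside $T\cup\{j\}$ that ring by time $1$. The two probabilities in \eqref{eq:level} are then $(1-\delta_j)\Prob(K=g)$ and $\Prob(K\ge g)$. We may assume that $\Prob(K=g)>0$.

Let $\tau$ be the time of the $g$th ring among these clocks, with $\tau=0$ if $g=0$. Let $\Lambda'$ be the total rate of those among them that have not rung by $\tau$. This sum omits exactly $r$ agents, so $\Lambda'\ge\Lambda$. Given the history up to $\tau\le1$, the probability that $K=g$ is $e^{-\Lambda'(1-\tau)}$. Therefore
$$\Prob(K\ge g)=\E\big[e^{\Lambda'(1-\tau)}\ind_{K=g}\big]\ge\Prob(K=g)\,\E\big[e^{\Lambda(1-\tau)}\mid K=g\big].$$
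Given which $g$ clocks ring by time $1$, their ringing times are independent with decreasing densities on $[0,1]$. They are thus stochastically smaller than uniform variables, and $\E[1-\tau\mid K=g]\ge1/(g+1)\ge1/r$. Jensen's inequality yields $\Prob(K\ge g)\ge e^{\Lambda/r}\Prob(K=g)$, which is \eqref{eq:level}.

\item \emph{Eliminating $p_0$.} Since $P_0<1$, \eqref{eq:prod} implies that $d:=p-p_0>0$. Then \eqref{eq:under} implies that $p<v_n$. Together, the two inequalities give
$$\frac1{v_n-p}\le\frac1d\Big[\prod_{j\in B}\Big(1+\frac{d}{z_j-p}\Big)-1\Big].$$
The right side is a polynomial in $d$ with non-negative coefficients, so we may replace $d$ by $p\ge d$. Rearranging,
\begin{equation}\label{eq:z}
\prod_{j\in B}\Big(1-\frac p{z_j}\Big)\le1-\frac p{v_n}.
\end{equation}

\item \emph{Eliminating the $z_j$.} Rank $b_1,\dots,b_{n-1}$, and let $X$ be the $(r-1)$th highest. Some $j\in B$ is outside the top $r-1$ places, and for that agent $Y_j=X\ge Y_1$. Hence $\sum_{j\in B}(Y_j-Y_n)\ge Y_1-Y_n$, and taking expectations,
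\begin{equation}\label{eq:sum}
\sum_{j\in B}(z_j-p)\ge v_1-p.
\end{equation}
Sort the numbers $(z_j)_{j\in B}$ as $\zeta_h\ge\dots\ge\zeta_{n-1}$, so that $\zeta_j\ge v_j$. For each $j\in J$, lower $\zeta_j$ to $v_j$ and add the difference to $\zeta_h$. The function $z\mapsto\log(1-p/z)$ is concave on $(p,\infty)$, so these transfers do not increase the product in \eqref{eq:z}. By \eqref{eq:sum}, the final value of $\zeta_h$ is at least $w_k(p)$. Lowering it to $w_k(p)$ gives \eqref{eq:star}.
\end{enumerate}

We turn to sufficiency. Suppose first that $i=n$. Set $z_h=w_k(p)$ and $z_j=v_j$ for $j\in J$. For $j\in B:=\{h\}\cup J$, put $\delta_j=p/z_j$, and let $L=p/\prod_{j\in B}\delta_j$. Agent $n$ bids $L+1$, each $j\in B$ bids $L$ with probability $\delta_j$ and zero otherwise, and everyone else bids zero.

Agent $n$ always wins, at expected price $p$. All its bids above $L$ are equivalent, and any other bid yields at most $v_n\prod_{j\in B}(1-\delta_j)\le v_n-p$. A bid by any other agent wins always or never. By winning, an agent $j\in B$ would pay $p/\delta_j=z_j\ge v_j$ in expectation. An agent outside $B\cup\{n\}$ would pay
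$$L\cdot\Prob(\text{at least }k-2\text{ members of }B\text{ bid }L)=p+\sum_{j\in B}(z_j-p)\ge v_1.$$
So the profile is an equilibrium.

For $i<n$, we introduce a family of profiles that we will use again below. Take distinct agents $i$ and $j\ne1$, and numbers $0\le f<z\le v_1$ and $\eta\in(0,1]$ with $(z,\eta)\ne(v_1,1)$. Choose a set $D\subseteq N\setminus\{i,j\}$ of $k-2$ agents, with $1\in D$ if $i\ne1$. Define
$$\begin{array}{llll}
\delta=1, & L=z, & x=f+(v_1-f)/\eta &\quad\text{if }k=3,\\[3pt]
\delta=\eta(z-f)/(v_1-f), & L=f+(z-f)\delta^{2-k}, & x=L+1 &\quad\text{if }k\ge4.
\end{array}$$
Then $f<L<x$. In the profile $\Gamma(i,j,f,z,\eta)$, agent $i$ bids $x$, agent $j$ bids $x$ with probability $\eta$, and each member of $D$ bids $L$ with probability $\delta$. All remaining bids equal $f$.

We have $\E Y_j=f+\delta^{k-2}(L-f)$. For $m\in D$, the mean of $Y_m$ is $f+\eta(x-f)$ if $k=3$, and $f+\eta\delta^{k-3}(L-f)$ if $k\ge4$. An agent outside $D\cup\{i,j\}$ faces weakly higher bids than a member of $D$. Hence
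\begin{equation}\label{eq:gamma}
\E Y_j=z,\qquad \E Y_m=v_1\ \text{ for }m\in D,\qquad \E Y_m\ge v_1\ \text{ for }m\ne i,j.
\end{equation}

Now let $i<n$ and $0<p\le v_i$. If $p=v_1$, then $i=1$, and everyone bidding $v_1$ is an equilibrium. Otherwise, take $\Gamma(i,n,0,v_i,p/v_i)$. Agent $i$ always wins, at expected price $\eta z=p$. Raising its bid changes nothing, and lowering it yields at most $(1-\eta)v_i=v_i-p$. A bid by any other agent wins always or never, and by \eqref{eq:gamma} winning is not profitable. So this profile is an equilibrium.
\end{proof}

We next allow the winner to be random. An agent with positive utility may then lose to agents with lower valuations. The following lemma shows that welfare is nonetheless at least its valuation, except possibly in the third-price auction.

\begin{lemma}\label{lem:welfare}
Suppose that $U_i>0$ and $W<v_i$ in some equilibrium. Then $k=3$, $i=1$, $R>v_n$, and some agent $j\ge3$ wins with positive probability.
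\end{lemma}

\begin{proof}
Let $a$ be the lowest point of the support of $b_i$. Call an agent $m\ne i$ \emph{active} if $\Prob(b_m>a)>0$. By \eqref{eq:low}, every bid above $a$ wins with positive probability, so active agents have $q_m>0$.

If at most $k-2$ agents are active, then $Y_i\le a\le b_i$, and so $Y_i=b_{(k)}$, almost surely. In that case \eqref{eq:high} gives $W=U_i+R\ge v_i$. Hence at least $k-1$ agents are active.

\begin{enumerate}
\item \emph{Prices just above $a$.} For $m\ne i$, let $\beta_m$ be independent, with the law of $b_m$ given $b_m\le a$. Let $Z$ be their $(k-1)$th highest value. Let $Z_l$ be this order statistic after $\beta_l$ is raised to $a$, and $Z_{jl}$ the same after both $\beta_j$ and $\beta_l$ are raised to $a$.

Fix $l\ne i$. As $y\downarrow a$, conditional on $A_l(y)$, the bid $b_i$ converges to $a$ and every other opposing bid $b_m$ converges in law to $\beta_m$. These bids are bounded by $y$, so $c_l(y)\downarrow\E Z_l$. Since $U_l=0$, we have $c_l(y)\ge v_l$ for all $y>a$, with equality when $y$ is optimal. Thus
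\begin{equation}\label{eq:Z}
v_l\le\E Z_l\le a\ \text{ for all }l\ne i,\qquad v_l=\E Z_l\ \text{ for active }l.
\end{equation}

\item \emph{At most two agents are active.} For distinct active agents $l$ and $j$, say that $l$ \emph{outbids} $j$ if, with positive probability, both bid above $a$ and the bid of $l$ beats that of $j$, taking the tie-breaking rule into account. We show that this implies
\begin{equation}\label{eq:outbid}
v_l>v_j=\E Z.
\end{equation}
There is an optimal bid $y>a$ of $l$ with $\rho:=\Prob(b_j>a\mid A_l(y))>0$. Comparing the conditional bids with the $\beta_m$ gives
$$\E Z_l=v_l=c_l(y)\ge(1-\rho)\E Z_l+\rho\,\E Z_{jl}.$$
Hence $Z_l=Z_{jl}\ge Z_j$ almost surely. As valuations are distinct, $v_l>v_j$.

For $s\in[0,a)$, let $K_s$ count the agents $m\ne i,j,l$ with $\beta_m>s$. If $K_s=k-3$ and $\beta_j\le s$, then $Z_l\le s<Z_{jl}$. Therefore
\begin{equation}\label{eq:pivot}
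\Prob(K_s=k-3)\,\Prob(\beta_j\le s)=0\qquad\text{for all }s\in[0,a).
\end{equation}
Since $\E Z_j<\E Z_{jl}$, there is $s_0\in[0,a)$ with $\Prob(Z_j\le s_0<Z_{jl})>0$. On this event $K_{s_0}=k-3$. So $\beta_j>s_0$ almost surely, by \eqref{eq:pivot}.

Suppose that $\E Z<\E Z_j$. Then $\Prob(Z\le s<Z_j)>0$ for some $s\in[0,a)$. On this event, $\beta_j\le s$ and $K_s\ge k-3$. It follows that $s>s_0$, so $K_s\le K_{s_0}$, and $K_s\le k-3$ also has positive probability. The support of a sum of independent Bernoulli variables is an interval of integers, so $\Prob(K_s=k-3)>0$. This contradicts \eqref{eq:pivot}, and proves \eqref{eq:outbid}.

Of any two active agents, one outbids the other, so the lower of their valuations equals $\E Z$. With distinct valuations, this rules out three active agents.

\item \emph{The remaining case.} We now know that $k=3$ and that there are exactly two active agents $l<j$. Moreover, $l$ outbids $j$, and $j$ does not outbid $l$. Since $k=3$, we have $Z_{jl}=a$ and hence $v_l=a$. By \eqref{eq:Z}, $l$ has the highest valuation in $N\setminus\{i\}$. Also $\Prob(K_s=0)>0$ for all $s\in[s_0,a)$, so \eqref{eq:pivot} gives $b_j\ge a$ almost surely.

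Suppose that $i>1$, so that $l=1$ and $a=v_1$. If $j<i$, then $i$ cannot win by bidding $a$, so $b_i>a$ almost surely. As $Y_1\ge\min\{b_i,b_j\}$, the bid $y$ from the previous step has $c_1(y)>v_1$, a contradiction. Thus $j>i$.

Let $x>a$ be the essential supremum of $b_j$. Since $j$ does not outbid agent $1$, we have $\Prob(a<b_1<x)=0$. In particular $x$ is finite, and $A_i(x)=\{b_1\le a\}$ up to a null set. On this event $Y_i\le a\le b_i$, so $Y_i=b_{(3)}$. Off this event, agents $1$, $i$ and $j$ all bid at least $a$, so $b_{(3)}\ge v_1>v_i$. Hence
$$U_i\ge\E[(v_i-b_{(3)})\ind_{b_1\le a}]\ge v_i-R,$$
which contradicts $W<v_i$.

So $i=1$, $l=2$ and $j\ge3$. For every $x\ge a$, we have $c_1(x)\ge c_1(a)=\E Z=v_j$. Agent $1$ therefore pays at least $q_1v_n$ in expectation. Every other agent $m$ pays $q_mv_m$, and $q_2>0$. Hence $R>v_n$.\qedhere
\end{enumerate}
\end{proof}

We can now describe all equilibrium payoffs. By Lemma \ref{lem:one}, it is enough to specify the revenue and the utility of at most one agent.

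\begin{proposition}\label{prop:all}
Let $k\in\{3,\dots,n\}$. Some equilibrium gives every agent utility zero and has revenue $R$ if and only if $v_n<R\le v_1$. Some equilibrium gives agent $i$ utility $u>0$ and has revenue $R$ if and only if $R>0$ and one of the following holds:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $v_i-u<R<v_1(1-u/v_i)$;
\item $R=v_i-u$, and either $i<n$, or $i=n$ and $p=R$ satisfies \eqref{eq:star};
\item $R=v_1(1-u/v_i)$ and $i\le n-k+2$;
\item $k=3$, $i=1$, and $v_n<R<v_1-u$.
\end{enumerate}
\end{proposition}

\begin{proof}
We start with necessity. If all utilities are zero, then $R=W\in[v_n,v_1]$. The value $R=v_n$ would require agent $n$ to win surely at expected price $v_n$, which Proposition \ref{prop:sure} excludes.

Now let $U_i=u>0$. Lemma \ref{lem:one} gives $R>0$ and $W=u+R$. If $R<v_i-u$, Lemma \ref{lem:welfare} gives (d). If $R=v_i-u$, then (b) holds: for $i=n$, welfare $v_n$ means that agent $n$ wins surely, and Proposition \ref{prop:sure} applies. In all cases $u\le q_iv_i$, so
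$$R\le q_iv_i+(1-q_i)v_1-u\le v_1(1-u/v_i).$$
It remains to show that $R=v_1(1-u/v_i)$ is impossible when $i>n-k+2$.

If equality holds, only agents $1$ and $i$ win with positive probability, and $i$ pays zero. Choose an optimal bid $x$ of $i$ with $c_i(x)=0$ and $\Prob(b_i\le x)>0$. Almost every bid of $i$ has these properties. By conditional independence, the set
$$S=\{m\ne i:\Prob(b_m>0\mid A_i(x))>0\}$$
has at most $k-2$ members. For every $m<i$ we have $\Prob(A_m(x))>0$, so no agent strictly between $1$ and $i$ has an atom at $x$. Consequently, for $m<i$, the events $A_m(x)$ and $A_i(x)$ restrict the bids of agents other than $m$ and $i$ in the same way, up to null sets.

Choose $m<i$ in $S$ if possible, and $m=1$ otherwise. Since $n-i\le k-3$, we have $|S\setminus\{m\}|\le k-3$ in both cases. On $A_m(x)$, at most $k-2$ opponents of $m$ then bid a positive amount, so $Y_m=0$. This gives $U_m>0$, contrary to Lemma \ref{lem:one}.

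We turn to sufficiency. Proposition \ref{prop:sure} covers (b), and also (c) for $i=1$. Case (a) is empty for $i=1$. Three constructions cover the rest.

\begin{enumerate}
\item \emph{Case (a) and the zero-utility payoffs.} Consider an equilibrium in which an agent $i\ne1$ always bids $x$, no bid exceeds $x$, $U_1=0$, and $\E Y_1=v_1$. Let agent $1$ switch to the bid $x$ with probability $\alpha\in[0,1]$. This bid yields zero, so agent $1$ is still optimizing.

For $m\ne1$, the payoff of each bid $y\le x$ is multiplied by $1-\alpha$. When $b_1=x$ we have $Y_m\ge Y_1$, so a bid $y>x$ now yields at most $(1-\alpha)U_m(y)+\alpha(v_m-v_1)$. The new profile is therefore an equilibrium. As $\alpha$ varies, the pair $(U_i,R)$ traces the segment from its original value to $(0,v_1)$.

For $1<i<n$, apply this to the equilibria $\Gamma(i,n,0,v_i,p/v_i)$, whose pairs are $(v_i-p,p)$ for $p\in(0,v_i]$. The segments cover the interior of the triangle with vertices $(v_i,0)$, $(0,v_i)$ and $(0,v_1)$, which is region (a).

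For $i=n$, take $\Gamma(n,n-1,f,v_{n-1},\eta)$ with $f\in[0,v_n]$ and $\eta\in(0,1)$. An agent $m<n$ always wins with a bid of at least $x$, and never wins otherwise. By \eqref{eq:gamma}, it cannot earn a positive payoff, and agent $n-1$ is indifferent between $f$ and $x$. Agent $n$ wins exactly when $b_{n-1}=f$, and then pays $f$. A lower bid can only forgo some of these wins, and a higher bid adds $\eta(v_n-v_{n-1})<0$. So this is an equilibrium, with
$$(U_n,R)=\big((1-\eta)(v_n-f),\ (1-\eta)f+\eta v_{n-1}\big).$$
As $f$ and $\alpha$ vary, we obtain the closed triangle with vertices
$$\big((1-\eta)v_n,\ \eta v_{n-1}\big),\qquad\big(0,\ (1-\eta)v_n+\eta v_{n-1}\big),\qquad(0,v_1).$$
Each point of region (a), and each point $(0,R)$ with $v_n<R\le v_1$, lies in this triangle for small enough $\eta$.

\item \emph{Case (c) with $i>1$.} Let $\delta=1-u/v_i\in(0,1)$ and $x=v_1\delta^{2-k}$. Agent $i$ bids $x$. Agent $1$ and the $k-2$ agents $n-k+3,\dots,n$ each bid $x$ with probability $\delta$ and zero otherwise. Everyone else bids zero.

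For an agent $m\ne i$, a bid below $x$ never wins, and a bid above $x$ has expected price at least $\delta^{k-2}x=v_1$. The bid $x$ never wins if $m>i$, and $c_m(x)=v_1$ if $m<i$. All these agents are therefore optimizing, with utility zero. Agent $i$ wins exactly when $b_1=0$, and pays zero. A lower bid does no better, and a higher bid adds $\delta(v_i-v_1)<0$. So this is an equilibrium, with $U_i=(1-\delta)v_i=u$ and revenue $\delta v_1=R$.

\item \emph{Case (d).} Choose $\delta_2\in(0,1)$ small enough that $R_0:=(1-\delta_2)v_n+\delta_2v_2<R$ and $(1-\delta_2)(v_1-v_n)>u$. Define $\delta_n\in(0,1)$ and $x>v_1$ by
\begin{align*}
(1-\delta_2)(1-\delta_n)(v_1-v_n)&=u,\\
(1-\delta_2)\delta_n(v_1-v_n)+\delta_2(1-\delta_n)(v_1-v_2)&=\delta_2\delta_n(x-v_1).
\end{align*}
Agents $1$, $2$ and $n$ bid $x$ with probabilities $\alpha$, $\delta_2$ and $\delta_n$. Otherwise they bid $v_2$, $v_n$ and $v_2$, respectively. Everyone else bids zero.

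Here $Y_1=\min\{b_2,b_n\}$. By the two equations, agent $1$ earns $u$ from every bid of at least $v_2$, while lower bids never win. No other agent can earn a positive payoff, since $Y_n\ge v_n$ and $Y_m\ge v_2$ for $1<m<n$. Among these agents only $2$ and $n$ ever win, and they then pay exactly their valuations. So the profile is an equilibrium for every $\alpha\in[0,1]$. Revenue is affine in $\alpha$ and runs from $R_0$ to $v_1-u$, so it equals $R$ for some $\alpha$.\qedhere
\end{enumerate}
\end{proof}

In particular, the closure of the set of equilibrium payoffs is the same for all $k\in\{4,\dots,n\}$. To describe the range of welfare, let
$$H_k=\frac1{w_k(0)}+\sum_{j=n-k+2}^{n-1}\frac1{v_j}.$$

\begin{corollary}\label{cor:range}
For $k\in\{3,\dots,n\}$, the set of equilibrium revenues is $(0,v_1]$. The set of equilibrium welfare levels is $[v_n,v_1]$ if $H_k>1/v_n$, and $(v_n,v_1]$ otherwise. Moreover, $H_k$ strictly increases in $k$.
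\end{corollary}

\begin{proof}
The propositions give the range of revenue and every welfare level in $(v_n,v_1]$. Welfare $v_n$ is attained exactly when \eqref{eq:star} holds for some $p\in(0,v_n)$. The left side of \eqref{eq:star} has at least two factors in $(0,1)$, and $w_k(p)\ge w_k(0)$, so it exceeds $1-pH_k$. It also equals $1-pH_k+o(p)$ as $p\downarrow0$. Hence such a $p$ exists if and only if $H_k>1/v_n$. Finally, $H_{k+1}>\sum_{j=n-k+1}^{n-1}1/v_j\ge H_k$.
\end{proof}

Worst-case welfare and revenue thus no longer separate these auctions. If the lowest-valuation agent can win surely for one $k$, it can do so for every larger $k\le n$.

Many of the equilibria above use weakly dominated bids. For $k\ge3$, these are exactly the bids below one's valuation.\footnote{Raising a bid from $x<v_i$ to $v_i$ adds only wins at prices of at most $v_i$, and sometimes at lower prices. Now let $x\ge v_i$. This bid does strictly better than any strategy with mass below $x$ when one opponent bids just under $x$ and the rest bid zero. It does strictly better than any strategy with mass above $x$ when all opponents bid the same amount just over $x$.} Call an equilibrium \emph{undominated} if $b_i\ge v_i$ almost surely for every $i$. Let $\widehat W^k$ be the infimum of welfare over undominated equilibria of the $k$-price auction. This criterion ranks the auctions with $3\le k\le n$ in the opposite order to that of \citet{GZ}.

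\begin{proposition}\label{prop:undom}
We have $\widehat W^3=v_1$, and $\widehat W^k=v_{k-1}$ for $k\in\{4,\dots,n\}$. Hence
$$\widehat W^3>\widehat W^4>\dots>\widehat W^n.$$
\end{proposition}

\begin{proof}
We start with the lower bounds. In an undominated equilibrium, every agent $m\ge k$ has $Y_m\ge v_{k-1}>v_m$, so $q_m=0$. Thus $W\ge v_{k-1}$.

Let $k=3$, and suppose that $q_2>0$. Then $W<v_1$ and no agent $j\ge3$ wins, so Lemma \ref{lem:welfare} gives $U_1=0$. Choose an optimal bid $x$ of agent $2$ with $\Prob(A_2(x))>0$ and $\Prob(b_2\le x)>0$. Then $\Prob(A_1(x))>0$, so $c_1(x)\ge v_1$. Let $C=\max_{m\ge3}b_m$. Since $C\ge Y_1$, we get $\E[C\mid C\le x]\ge v_1$.

Now condition on $A_2(x)=\{b_1<x,\ C\le x\}$, under which $b_1$ and $C$ remain independent. Let $t$ be the essential supremum of $\max\{b_1,C\}$, and choose $y<t$ so close to $t$ that $\E\min\{C,y\}>v_2$. By bidding $y$ instead of $x$, agent $2$ gives up its wins on the disjoint events $\{b_1\ge y\}$ and $\{b_1<y<C\}$, whose union has positive probability. We have $Y_2\ge\min\{b_1,C\}$. On the first event, the mean price is therefore at least $\E\min\{C,y\}>v_2$. On the second, the price is at least $b_1\ge v_1$. So $y$ is strictly better than $x$, a contradiction. Hence $W=v_1$.

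We turn to the constructions. For $k=3$, we only need an undominated equilibrium to exist. One is obtained when agents $1$ and $n$ bid $v_1$ and everyone else bids $v_2$.

For $k\ge4$, fix $\eta\in(0,1]$ and set
$$\delta=\eta\,\frac{v_{k-2}-v_{k-1}}{v_1},\qquad\varepsilon=\delta\,\frac{v_{k-1}-v_k}{v_1-v_k},\qquad p=v_k+\varepsilon(v_1-v_k)<v_{k-1}.$$
Define $L>v_1$ by $\varepsilon\delta^{k-3}(L-v_1)=v_{k-2}-p$, and let $x=L+1$. Consider the following profile:
\begin{itemize}[nosep]
\item each agent $m\le k-3$ bids $L$ with probability $\delta$, and $v_1$ otherwise;
\item agent $k-2$ bids $x$ with probability $\eta$, and $v_1$ otherwise;
\item agent $k-1$ bids $x$;
\item agent $k$ bids $L$ with probability $\varepsilon$, and $v_k$ otherwise;
\item each agent $m>k$ bids $v_m$.
\end{itemize}
No bid is dominated. For $m\le k$, the price $Y_m$ is the lowest bid of the other agents in $\{1,\dots,k\}$. We check each agent $m$.
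\begin{enumerate}[label=(\alph*)]
\item $m\le k-3$: Bids below $x$ never win, and other bids always win. The expected price is
$$p+\varepsilon\eta\delta^{k-4}(L-v_1)=p+\frac{\eta}{\delta}(v_{k-2}-p)\ge v_1.$$
\item $m=k-2$: Bids below $x$ never win. Other bids always win, at expected price $p+\varepsilon\delta^{k-3}(L-v_1)=v_{k-2}$. Every bid yields zero.
\item $m=k-1$: A bid in $(L,x]$ yields $(1-\eta)(v_{k-1}-p)=(1-\eta)(1-\delta)(v_{k-1}-v_k)$. A bid of at most $L$ wins only if $b_1=b_{k-2}=v_1$, and pays at least $v_k$, so it does no better. A bid above $x$ adds $\eta(v_{k-1}-v_{k-2})<0$.
\item $m\ge k$: This agent never wins, and would pay at least $v_{k-1}>v_m$ if it did.
\end{enumerate}
So the profile is an undominated equilibrium. Its welfare is $(1-\eta)v_{k-1}+\eta v_{k-2}$, which tends to $v_{k-1}$ as $\eta\downarrow0$.
\end{proof}

Several of our arguments use the tie-breaking rule, and we do not claim the exact characterizations when ties are broken uniformly at random. Two bounds do carry over. Take $\Gamma(n-1,n,0,v_{n-1},1)$, or the last profile above with $\eta=1$, and raise the winner's bid to $x+1$. This leaves every $Y_m$ unchanged. Under uniform tie-breaking, any bid then wins with probability $0$, $1/2$ or $1$, whatever the realized opposing bids. Also, $\E Y_m\ge v_m$ for all $m$, with equality for the winner. Both profiles are therefore equilibria. The lower bound $v_{k-1}$ did not use tie-breaking. So under the uniform rule, worst-case welfare lies in $[v_n,v_{n-1}]$ for $3\le k\le n$, and its undominated counterpart lies in $[v_{k-1},v_{k-2}]$ for $4\le k\le n$. The latter is still weakly decreasing over this range of $k$.

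We close with the example of \citet{GZ}, in which $n=5$ and the valuations are $50$, $40$, $30$, $20$ and $10$. Table \ref{tab:example} compares the three worst cases. Here $H_3=1/12<1/10<13/120=H_4$, so agent $5$ can win surely when $k=4$ or $k=5$, but not when $k=3$. For $k=5$, let agent $5$ bid $9601$, and let agents $1,\dots,4$ bid $9600$ with probabilities $\frac1{10},\frac18,\frac16,\frac14$, and zero otherwise. Agent $5$ always wins and earns $5$ in expectation. Each rival would pay exactly its valuation in expectation by outbidding agent $5$. Agent $5$ would earn at most $10\cdot\frac9{10}\cdot\frac78\cdot\frac56\cdot\frac34\approx4.92$ by bidding $9600$ or less. Welfare is $10$ and revenue is $5$, whereas every pure equilibrium of this auction has welfare at least $40$ and revenue at least $30$.

\begin{table}[ht]
\centering
\caption{Infimum of equilibrium welfare in the example}
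\label{tab:example}
\medskip
\begin{tabular}{lccc}
\hline
 & $k=3$ & $k=4$ & $k=5$\\
\hline
Pure equilibria \citep{GZ} & 20 & 30 & 40\\
Mixed equilibria (Corollary \ref{cor:range}) & 10 & 10 & 10\\
Undominated mixed equilibria (Proposition \ref{prop:undom}) & 50 & 30 & 20\\
\hline
\end{tabular}
\end{table}

\end{document}
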